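\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Net}{\mathcal N}
\newcommand{\Ex}{\mathbb E}

\begin{document}

\title{Fail-Safe Recognition of Hierarchical Concepts \\ and the Cost of Dale's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lynch showed how a spiking network can recognize hierarchical concepts despite random neuron failures, without ever firing falsely. Her networks need a gap between the support that must cause firing and the support that must not. We ask what it costs to close this gap. The answer depends on whether the network obeys Dale's law, which forbids a neuron to be both excitatory and inhibitory.

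Consider a concept at level $\ell$, in a hierarchy where a concept needs the support of $s$ of its $k$ children. A network that obeys Dale's law and recognizes this concept with no gap in $T$ steps needs $\exp(\Omega(s^{\ell/\lfloor T/2\rfloor}))$ neurons, whatever its weights and its lateral or feedback edges. Excitatory feed-forward networks match this bound when $s/k$ is bounded below and $\lfloor T/2\rfloor$ divides $\ell$, and they come close otherwise. We prove corresponding bounds for every gap. In contrast, if neurons may have outgoing weights of both signs, then $\ell+3$ steps and polynomially many neurons suffice. More generally, such neurons make any small-weight threshold circuit for a monotone function fail-safe, with three extra layers and polynomial overhead.
\end{abstract}

\section{Introduction}

This paper concerns the general question of what a Spiking Neural Network must pay, in neurons and in time, to recognize structured concepts when its neurons are unreliable.

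Lynch and Mallmann-Trenn introduced concept hierarchies in~\cite{LM21}, and added overlap and feedback in~\cite{LM23}. Each concept has $k$ children. A concept must be recognized if an $r_2$ fraction of its children are present, in a recursive sense, and must not be recognized if less than an $r_1$ fraction are. With one reliable neuron per concept, a level $\ell$ concept can be recognized in $\ell$ steps, even when $r_1=r_2$.

Lynch~\cite{L24a} then let each neuron fail with probability $q$, and gave each concept many representative neurons. Her correctness condition is deliberately asymmetric. Firing is required with high probability, but non-firing is required always, so that the network cannot depend on failures actually occurring. We call such a network \emph{fail-safe}. All three of her constructions, including the one with lateral edges, need $r_1<(1-q)r_2$. The reason is that a neuron that adds up its inputs cannot tell a few intact children from many damaged ones. A similar gap is assumed in the follow-up paper~\cite{L24b}, and \cite[Example 3.3]{L24c} exhibits false firing when there is no gap.

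In this paper we ask how quickly, and with how many neurons, a fail-safe network \emph{of any design} can recognize a concept when the gap is small or absent. Let $s=\lceil r_2k\rceil$ and $g=s-\lceil r_1k\rceil+1$, and call $\kappa=s/g$ the \emph{resolution} of the problem. The networks of~\cite{L24a} have $\kappa<1/q$, whereas $r_1=r_2$ gives $\kappa=s$. We prove three things.

\begin{enumerate}
\item A network that obeys Dale's law and answers in $T\ge2$ steps needs $N$ neurons, where
\[ \ln N=\Omega\bigl(\kappa^{\ell/\lfloor T/2\rfloor}+\ell\ln k\bigr). \]
This covers every network in the model of~\cite{L24a}. It also allows auxiliary neurons, inhibitory neurons, real weights, and arbitrary feedback.

\item The exponent $\ell/\lfloor T/2\rfloor$ is the right one. For example, fix $r_1=r_2$. Then the optimal value of $\ln N$ is $\Theta(k^2+\ell\ln k)$ with one step per level (for even $\ell$), and $\Theta(k+\ell\ln k)$ with two steps per level.

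\item Without Dale's law, a feed-forward network with $\ell+3$ layers and $k^{O(\ell)}$ neurons solves the problem with no gap. With lateral edges, $O(\ell\ln k)$ neurons per concept suffice.
\end{enumerate}

When neurons are reliable, Dale's law is almost free, since each neuron can be replaced by an excitatory copy and an inhibitory copy. Our results show that it has an exponential cost in fail-safe networks. The inhibitory copy can fail while the excitatory copy survives, so it cannot safely be used to keep the excitatory copy in check.

The closest earlier work that we know is on noisy circuits, a subject begun by von Neumann~\cite{vN56}. Hajnal et al.~\cite{HMPST93} studied imprecise and unreliable threshold circuits of bounded depth. Reischuk~\cite{R00} showed that redundancy can protect bounded-depth threshold circuits when the error probabilities are known exactly, but that otherwise very few functions can be computed at any size. His faulty components deliver wrong values. With stopping failures, every monotone function can be computed in two steps, so the question becomes one of size. Lower bounds for reliable monotone threshold circuits, such as~\cite{HG91}, give nothing here once $T\ge\ell$, because a reliable circuit of linear size then exists. We credit the sources of particular techniques where we use them.

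\paragraph{Roadmap:}
Sections~\ref{sec:concepts}--\ref{sec:problem} define the concepts, the networks, and the problem. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} gives the excitatory networks that match or nearly match it. Sections~\ref{sec:mixed} and~\ref{sec:lateral} treat mixed-sign networks, without and with lateral edges. Section~\ref{sec:conclusions} concludes.

\section{Concept Model}
\label{sec:concepts}

We use the hierarchies of~\cite{LM21,L24a}. Fix $k\ge2$ and a concept $c$ at level $\ell\ge1$. The descendants of $c$, including $c$ itself, form a complete $k$-ary tree of height $\ell$. Its $k^\ell$ level $0$ concepts form the set $leaves(c)$.

\begin{definition}[\textbf{Supported}]
Let $B\subseteq leaves(c)$ and $0<r\le1$. A leaf is in $supp_r(B)$ if it is in $B$. Any other descendant of $c$ is in $supp_r(B)$ if at least $rk$ of its children are.
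\end{definition}

We fix $0<r_1\le r_2\le1$ and use these parameters:
\begin{itemize}
\item $s=\lceil r_2k\rceil$. A non-leaf is $r_2$-supported exactly if at least $s$ of its children are.
\item $g=s-\lceil r_1k\rceil+1$, so $1\le g\le s$. A non-leaf fails to be $r_1$-supported exactly if at most $s-g$ of its children are $r_1$-supported. We call the case $g=1$ \emph{exact} recognition.
\item $\kappa=s/g$, the resolution.
\end{itemize}

\section{Network Model}
\label{sec:networks}

\subsection{Network structure}

A network has $N$ neurons. Each leaf $b$ has a nonempty set $reps(b)$ of \emph{input neurons}, and these sets are disjoint. Each non-input neuron $v$ has a real threshold $\tau_v$, an initial firing value, and a real weight $weight(u,v)$ for every neuron $u$. We distinguish three classes, each contained in the next.
\begin{itemize}
\item In an \emph{excitatory} network, all weights are nonnegative. The networks of~\cite{L24a} are of this kind.
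\item In a \emph{Dale} network, the outgoing weights of each neuron are all nonnegative or all nonpositive.
\item In a \emph{mixed-sign} network, the weights are unrestricted.
\end{itemize}
A network is \emph{feed-forward} if its neurons are arranged in layers, layer $0$ consists of the input neurons, nonzero weights lead only from one layer to the next, and all non-input neurons are initially silent.

\subsection{Network operation}

An execution is determined by a set $B\subseteq leaves(c)$ and a set $F$ of failed neurons. A failed neuron never fires. A surviving neuron of $reps(b)$ fires at all times $t\ge0$ if $b\in B$, and never otherwise. A non-input neuron $v$ is \emph{enabled} at time $t+1$ if
\[ \sum_{u \text{ firing at time } t} weight(u,v)\ \ge\ \tau_v . \]
A surviving non-input neuron has its initial firing value at time $0$, and afterwards fires exactly when it is enabled.

\section{Problem Definitions}
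\label{sec:problem}

\subsection{Preliminaries}

Each neuron belongs to $F$ independently with probability $q\in(0,1)$, and $p=1-q$. We also fix an error probability $\delta\in(0,1)$ and an approximation parameter $\epsilon\in(q,1)$. Unless we say otherwise, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $q$, $\delta$, and $\epsilon$.

\subsection{Recognition with a deadline}

The next definition is the one in~\cite{L24a}, with the time made explicit.

\begin{definition}[\textbf{Recognition in time $T$}]
\label{def:recog}
A network $(r_1,r_2)$-\emph{recognizes} $c$ \emph{in time} $T\ge1$ if it has a set $reps(c)$ of $m\ge1$ non-input neurons such that, for every $B\subseteq leaves(c)$:
\begin{enumerate}
\item \emph{Firing:} If $c\in supp_{r_2}(B)$, then with probability at least $1-\delta$, at least $(1-\epsilon)m$ neurons of $reps(c)$ fire at time $T$.
\item \emph{Non-firing:} If $c\notin supp_{r_1}(B)$, then for every $F$, no neuron of $reps(c)$ ever fires.
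\end{enumerate}
A network \emph{safely computes} a monotone Boolean function $f$ in time $T$ if the same holds with the variables of $f$ as leaves, and with the hypotheses $f(B)=1$ and $f(B)=0$, respectively.
\end{definition}

In a feed-forward network, layer $j$ does not change after time $j$. Suppose that $reps(c)$ lies in layer $T$. At a time $t<T$, layer $T$ is in the state that it would reach at time $T$ if all of layer $T-t$ had failed as well. So it is enough to check both conditions at time $T$, and they then hold for every later deadline. When we say that a neuron of a feed-forward network fires or is enabled, we refer to its final state.

We state our results for one concept. In each construction, every leaf also has $m$ $reps$, and $m$ may be increased freely. Thus a whole hierarchy can be handled by running one network per concept on shared input neurons.

\section{A Lower Bound for Networks That Obey Dale's Law}
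\label{sec:lower}

The idea is that a network that tolerates \emph{independent} failures must also tolerate the loss of a small, \emph{arbitrarily correlated} random set of inputs. We measure how this tolerance decays with time. A single step can cost a factor of order $\ln N$. The main point, in Lemma~\ref{lem:two}, is that two consecutive steps together cost only one such factor.

\subsection{Parameters}

For $0<\beta\le1$ and $h=\lfloor T/2\rfloor$, define
\[ \Gamma(N,T,\beta,q)=\left(\frac{10\ln(2/\beta)}{q}\right)^{T-2h}\left(\frac{75\ln(2NT/\beta)}{q^2}\right)^{h}. \]

\subsection{The main theorem}

\begin{theorem}
\label{thm:lower}
If a Dale network with $N$ neurons $(r_1,r_2)$-recognizes $c$ in time $T$, then
\[ \kappa^\ell\le\Gamma\bigl(N,T,(1-\delta)(1-\epsilon),q\bigr). \]
In particular, if $T\ge2$ then $\ln N=\Omega\bigl(\kappa^{\ell/\lfloor T/2\rfloor}+\ell\ln k\bigr)$.
\end{theorem}

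We derive this from a stability theorem that does not involve the hierarchy. In the language of~\cite{Tal13,GSS16}, it bounds the fractional block sensitivity of the failure-free network at the input $B^*$.

\begin{theorem}
\label{thm:stability}
Consider an excitatory network with $N$ neurons. Suppose that, on input $B^*$ and with random failures, neuron $z$ fires at time $T\ge1$ with probability at least $\beta$. Let $B$ be a random subset of $B^*$ such that $\Pr(b\notin B)\le\eta$ for each $b\in B^*$. Then the probability that $z$ does not fire at time $T$ in the failure-free execution on $B$ is at most $\eta\,\Gamma(N,T,\beta,q)$.
\end{theorem}

\subsection{Survival lemmas}

The first lemma is a form of the standard fact that conditioning a product distribution on a fairly likely event can bias only a few coordinates. For an event $E$ of positive probability that is determined by $F$, let
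\[ J(E)=\{u:\Pr(u\text{ survives}\mid E)>1-q/2\}. \]

\begin{lemma}
\label{lem:J}
$|J(E)|\le\frac7q\ln\frac1{\Pr(E)}$.
\end{lemma}

\begin{proof}
Let $j=|J(E)|$ and $Z=|F\cap J(E)|$. Then $\Ex[Z\mid E]\le qj/2$. By Jensen's inequality and independence,
\[ \Pr(E)\,2^{-qj/2}\le\Pr(E)\,\Ex[2^{-Z}\mid E]\le\Ex[2^{-Z}]=(1-q/2)^j\le e^{-qj/2}. \]
The lemma follows because $(1-\ln2)/2>1/7$.
\end{proof}

Now assume the hypotheses of Theorem~\ref{thm:stability}, and let $\rho=\beta/(2NT)$. We define a \emph{pruned execution} on $B^*$, in which very unlikely firings are suppressed. It consists of fixed sets $A_t$ and random sets $X_t\subseteq A_t\setminus F$.
\begin{itemize}
\item $A_0$ is the set of neurons that fire at time $0$ on $B^*$ when there are no failures, and $X_0=A_0\setminus F$.
\item Let $Y_{t+1}$ consist of the surviving input neurons for $B^*$, together with the surviving non-input neurons $v$ such that $\sum_{u\in X_t}weight(u,v)\ge\tau_v$. Then
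\[ A_{t+1}=\{v:\Pr(v\in Y_{t+1})\ge\rho\},\qquad X_{t+1}=Y_{t+1}\cap A_{t+1}. \]
\end{itemize}

\begin{lemma}
\label{lem:pruned}
If $t\ge1$ and $v\in A_t$, then $\Pr(v\in X_t)\ge\rho$. Also, $\Pr(z\in X_T)\ge\beta/2$, and hence $z\in A_T$.
\end{lemma}

\begin{proof}
The first statement holds by definition. By a union bound, with probability at least $1-NT\rho=1-\beta/2$ we have $X_t=Y_t$ for all $1\le t\le T$. In that case, $X_T$ is the set of neurons that fire at time $T$ in the real execution on $B^*$.
\end{proof}

\subsection{Proof of stability}

We say that $v$ is \emph{lost at time} $t$ if $v\in A_t$, but $v$ does not fire at time $t$ in the failure-free execution on $B$. Note that there are two separate experiments here: being lost depends only on $B$, whereas $X_t$ depends only on $F$. Define
\[ D_t=\max\bigl\{\eta,\ \max_v\Pr(v\text{ is lost at time }t)\bigr\}. \]
At any time, an input neuron is lost with probability at most $\eta$. No other neuron is lost at time $0$, so $D_0=\eta$.

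\begin{lemma}
\label{lem:margin}
Let $v$ be a non-input neuron, and let $E$ be an event of positive probability, determined by $F$, on which $v\in X_{t+1}$. Let $0<\alpha<1$, and let $H$ be a set of neurons such that $\Pr(u\in X_t\mid E)\le1-\alpha$ for all $u\notin H$. Then
\[ \Pr(v\text{ is lost at time }t+1\text{, and no neuron of }H\text{ is lost at time }t)\le D_t/\alpha. \]
\end{lemma}

\begin{proof}
Let $U$ and $V$ be the total weights into $v$ from $A_t\cap H$ and from $A_t\setminus H$, respectively. On $E$ we have $\tau_v\le\sum_{u\in X_t}weight(u,v)$. Taking conditional expectations gives $\tau_v\le U+(1-\alpha)V$.

Let $V'$ be the total weight into $v$ from the neurons of $A_t\setminus H$ that are lost at time $t$. Then $\Ex[V']\le D_tV$. On the event in the lemma, the incoming potential of $v$ is at least $U+V-V'$ and less than $\tau_v$. Hence $V'>\alpha V$. This is impossible if $V=0$, and otherwise Markov's inequality gives the bound.
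\end{proof}

\begin{lemma}
\label{lem:one}
If $\Pr(v\in X_{t+1})\ge\pi$, where $0<\pi\le1/2$, then $v$ is lost at time $t+1$ with probability at most $\frac{10}{q}\ln(1/\pi)\,D_t$. In particular, $D_{t+1}\le\frac{10}q\ln(1/\rho)\,D_t$.
\end{lemma}

\begin{proof}
For an input neuron this holds because $D_t\ge\eta$. Otherwise, apply Lemma~\ref{lem:margin} with $E=\{v\in X_{t+1}\}$, $H=J(E)$, and $\alpha=q/2$. Its hypothesis holds because $X_t$ contains only survivors. With a union bound over $H$, the probability that $v$ is lost is at most $(|J(E)|+2/q)D_t$. Now use Lemma~\ref{lem:J} and $2\le3\ln(1/\pi)$. The last statement follows from Lemma~\ref{lem:pruned}.
\end{proof}

A neuron may depend critically on about $\ln N$ neighbors, each of which depends critically on about $\ln N$ neurons of its own. The next proof shows that one set of size $O(\ln N)$ serves all of these neighbors at once.

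\begin{lemma}
\label{lem:two}
$D_{t+2}\le\frac{75}{q^2}\ln(1/\rho)\,D_t$.
\end{lemma}

\begin{proof}
Write $L=\ln(1/\rho)$. It is enough to consider a non-input neuron $y\in A_{t+2}$. Let $E=\{y\in X_{t+2}\}$ and $J=J(E)$. By Lemmas~\ref{lem:J} and~\ref{lem:pruned}, $|J|\le7L/q$. Let
\[ H=\{v:\Pr(v\in X_{t+1}\mid E)>1-q/4\}. \]
Then $H\subseteq J$. If $y$ is lost at time $t+2$, then one of the following occurs:
\begin{enumerate}
\item[(a)] Some neuron of $J$ is lost at time $t$.
\item[(b)] Some $v\in H$ is lost at time $t+1$, and no neuron of $J$ is lost at time $t$.
\item[(c)] Neuron $y$ is lost at time $t+2$, and no neuron of $H$ is lost at time $t+1$.
\end{enumerate}
Event (a) has probability at most $7LD_t/q$.

For (b), fix a non-input neuron $v\in H$ and let $E_v=E\cap\{v\in X_{t+1}\}$. For every $u\notin J$,
\[ \Pr(u\in X_t\mid E_v)\le\frac{\Pr(u\text{ survives}\mid E)}{\Pr(v\in X_{t+1}\mid E)}\le\frac{1-q/2}{1-q/4}\le1-\frac q4. \]
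So Lemma~\ref{lem:margin}, applied to $v$, the event $E_v$, and the set $J$, bounds the contribution of $v$ by $4D_t/q$. An input neuron contributes at most $\eta\le4D_t/q$. Thus (b) has probability at most $28LD_t/q^2$.

For (c), apply Lemma~\ref{lem:margin} to $y$, the event $E$, and the set $H$, with $\alpha=q/4$. This gives probability at most $4D_{t+1}/q$, which is at most $40LD_t/q^2$ by Lemma~\ref{lem:one}. The three bounds add up to at most $75LD_t/q^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Lemma~\ref{lem:two} gives $D_{2h}\le\eta\,(75\ln(1/\rho)/q^2)^h$. Since $z\in A_T$, this suffices if $T=2h$. If $T=2h+1$, we also apply Lemma~\ref{lem:one} to $z$, with $\pi=\beta/2$.
\end{proof}

The proof uses no independence between different times. This is why it applies to networks with cycles, where one failure affects many steps.

\subsection{Proof of the lower bound}

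We first show that inhibitory neurons are of no use.

\begin{lemma}
\label{lem:dale}
Let $\Net$ be a Dale network that satisfies Definition~\ref{def:recog}. Let $\Net^+$ be obtained by changing all negative weights to $0$. Then $\Net^+$ satisfies the firing condition, and it satisfies the non-firing condition for $F=\emptyset$.
\end{lemma}

\begin{proof}
For any $B$ and $F$, induction on time shows that every firing in $\Net$ also occurs in $\Net^+$. This gives the firing condition.

Now let $B$ be an input for which non-firing is required, and let $z\in reps(c)$. Let $I$ be the set of neurons with a negative outgoing weight, and run $\Net$ with $F=I\setminus\{z\}$. Since $z$ never fires, no neuron of $I$ ever fires. In $\Net^+$, all weights out of $I$ are $0$, by Dale's law. By induction on time, each neuron outside $F$ therefore behaves in this execution of $\Net$ as it does in the failure-free execution of $\Net^+$. So $z$ never fires there either.
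\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a complete $s$-ary subtree of height $\ell$ rooted at $c$, and let $B^*$ be its set of leaves. Then $c\in supp_{r_2}(B^*)$. Let $\beta=(1-\delta)(1-\epsilon)$. By Lemma~\ref{lem:dale} and averaging, some $z\in reps(c)$ fires at time $T$ in $\Net^+$ on $B^*$ with probability at least $\beta$.

Mark $c$. For each marked non-leaf, mark a uniformly random set of $g$ of its $s$ children in the subtree. Let $B$ be the set of unmarked elements of $B^*$. Each $b\in B^*$ is marked with probability $\kappa^{-\ell}$.

No marked concept is in $supp_{r_1}(B)$, by induction on its level. Indeed, its $k-s$ children outside the subtree have no leaves in $B$, and its $g$ marked children are unsupported, which leaves at most $s-g$. By Lemma~\ref{lem:dale}, $z$ never fires in the failure-free execution of $\Net^+$ on $B$. Theorem~\ref{thm:stability} now gives $1\le\kappa^{-\ell}\,\Gamma(N,T,\beta,q)$.

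For the last statement, note that $N\ge k^\ell\ge\kappa^\ell$. If $h\ge N$, then $\kappa^{\ell/h}\le N^{1/N}\le2=O(\ln N)$. Otherwise $T\le2N$, and the inequality just proved gives $\kappa^{\ell/h}=O(\ln N)$.
\end{proof}

\paragraph{Note:}
If non-firing were required only with high probability, and only at the one failure rate $q$, then exact recognition would be cheap. Take the high-connectivity network of~\cite{L24a} with threshold $(s-\frac12)pm$. It is correct whenever each set of $reps$ has $(1\pm\frac1{2s})pm$ survivors, so $m=O(k^2\ell\ln k)$ suffices. However, the lower bound returns as soon as an excitatory network must work at two failure rates.

\begin{corollary}
\label{cor:rates}
Let $0\le q_0<q$. Suppose that, in an excitatory network, neuron $z$ fires at time $T$ with probability at least $\beta$ at failure rate $q$ whenever $c\in supp_{r_2}(B)$, and with probability at most $\beta/4$ at failure rate $q_0$ whenever $c\notin supp_{r_1}(B)$. Then $\kappa^\ell\le2\,\Gamma(N,T,\beta/2,q-q_0)$.
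\end{corollary}

\begin{proof}
Take $B^*$ and $B$ as above. Write $F=F_0\cup F_1$, where $F_0$ and $F_1$ are independent and have rates $q_0$ and $(q-q_0)/(1-q_0)\ge q-q_0$. Given $F_0$, let $\phi$ be the probability over $F_1$ that $z$ fires at time $T$ on $B^*$. Let $\psi$ be the probability over $B$ that $z$ fires at time $T$ on $B$ with failure set $F_0$.

Since $\Ex[\phi]\ge\beta$ and $\Ex[\psi]\le\beta/4$, we have $\Pr(\phi\ge\beta/2)>\beta/2\ge\Pr(\psi\ge1/2)$. So some $F_0$ has $\phi\ge\beta/2$ and $\psi<1/2$, and then $z\notin F_0$. Set all weights out of this $F_0$ to $0$, and apply Theorem~\ref{thm:stability} with the failures $F_1$.
\end{proof}

\section{Recognition in Excitatory Feed-Forward Networks}
\label{sec:upper}

Lemma~\ref{lem:two} suggests using layers in pairs. The first layer of a pair makes precise decisions, using wide conjunctions that rarely fire. The second layer restores the level of firing.

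\subsection{Parameters}

An $(h,w,M)$-\emph{circuit} has gates in tiers $0,\ldots,h$. The gates of tier $0$ are the leaves, and leaf $b$ is true if $b\in B$. A gate in tier $i\ge1$ is an OR of at most $M$ \emph{terms}. Each term is an AND of between $1$ and $w$ gates of tier $i-1$. An empty OR is false. The \emph{size} $S$ is the number of gates.

We also define $\lambda=\ln\frac{8k}{(1-\epsilon)g}$. For fixed $r_2$, we have $\lambda=O(\ln2\kappa)$.

\subsection{The representation of a circuit}
\label{sec:rep-circuit}

Following von Neumann's multiplexing~\cite{vN56}, we give each gate and each term a \emph{population} of $m$ neurons, numbered $1,\ldots,m$. The population of leaf $b$ is $reps(b)$. The gates of tier $i\ge1$ lie in layer $2i$, and their terms lie in layer $2i-1$.
\begin{itemize}
\item Neuron $j$ of a term is enabled exactly if neuron $j$ of every gate in the term fires.
\item A neuron of a gate is enabled exactly if some neuron of one of its terms fires.
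\end{itemize}
All weights are $0$ or $1$. Dividing each neuron's incoming weights by its threshold gives a common threshold and weights in $[0,1]$, as in~\cite{L24a}.

\subsection{The main theorem}

\begin{theorem}
\label{thm:upper}
Let $s\ge2$ and $h\ge1$. There are excitatory feed-forward networks that $(r_1,r_2)$-recognize $c$ with the following times and sizes.
\begin{enumerate}
\item If $g=1$ and $h$ divides $\ell$: time $2h$, and $\ln N=O\bigl(s^{\ell/h}\ln(ek/s)+\ell\ln k\bigr)$.
\item If $g=1$: time $2h$, and $\ln N=O\bigl((2s)^{\ell/h}\ln k+\ell\ln k\bigr)$.
\item For every $g$: time $2h+1$, and $\ln N=O\bigl(\lambda(8\kappa\lambda)^{\ell/h}+\ell\lambda^2+\ell\ln k\bigr)$.
\end{enumerate}
\end{theorem}

Part 1 and Theorem~\ref{thm:lower} together give:

\begin{corollary}
Fix $r\in(0,1]$. Suppose that $s=\lceil rk\rceil\ge2$, that $T\ge2$, and that $\lfloor T/2\rfloor$ divides $\ell$. Then the smallest Dale network that $(r,r)$-recognizes $c$ in time $T$ has
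\[ \ln N=\Theta\bigl(s^{\ell/\lfloor T/2\rfloor}+\ell\ln k\bigr), \]
where the constants may also depend on $r$.
\end{corollary}

\subsection{Proof of guaranteed firing and non-firing}

\begin{lemma}
\label{lem:compile}
For an $(h,w,M)$-circuit of size $S$, we can choose $m$ so that the network of Section~\ref{sec:rep-circuit} has $\ln N=O(w+\ln(MS))$ and satisfies the following.
\begin{enumerate}
\item With probability at least $1-\delta$, for every $B$, at least $(1-\epsilon)m$ neurons of each true gate fire.
\item For every $B$ and $F$, no neuron of a false gate fires.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 2 follows by induction on the tier. For Part 1, call $j$ \emph{intact} for a term if neuron $j$ survives in the term and in each gate in the term. The probability that some term has no intact index is at most $MS\exp(-mp^{w+1})$. By the Chernoff bound (Appendix~\ref{app:chernoff}), the probability that some gate has fewer than $(1-\epsilon)m$ survivors is at most $S\exp(-\Omega(m))$. Both are at most $\delta/2$ for some $m=O(p^{-w}\ln(MS))$. If neither event occurs, induction on the tier shows that all survivors of every true gate fire. Finally, $N\le m(M+1)S$.
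\end{proof}

It remains to build the circuits. We will use the distributive law to reduce their depth.

\begin{lemma}
\label{lem:collapse}
Let $w=2^{\lceil d/h\rceil}$, so that $w\le2\cdot2^{d/h}$. The functions computed by the top tier of a $(d,2,M)$-circuit of size $S$ are also computed by the top tier of an $(h',w,M^w)$-circuit of size at most $S$, for some $h'\le h$.
\end{lemma}

\begin{proof}
By induction on $j$, each gate is an OR of at most $M^{2^j-1}$ ANDs, each of at most $2^j$ gates from $j$ tiers below. Keep only tier $d$ and the tiers whose numbers are multiples of $\lceil d/h\rceil$.
\end{proof}

\subsection{Circuits for exact recognition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, Part 1]
Let $j=\ell/h$. Use one gate for each descendant of $c$ whose level is a multiple of $j$. Such a concept, if it is not a leaf, is supported exactly if it is the root of a complete $s$-ary subtree of height $j$ whose $s^j$ bottom concepts are supported. The number of these subtrees is
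\[ \binom ks^{1+s+\cdots+s^{j-1}}\le(ek/s)^{2s^j}. \]
Apply Lemma~\ref{lem:compile} with $w=s^j$ and $S\le2k^\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, Part 2]
We use divide and conquer, as is usual for threshold functions~\cite{KPPY84}. Let $d_0=\lceil\log_2s\rceil$. Consider a non-leaf descendant $c'$, and order its children. For each $1\le i\le d_0$, each nonempty interval $I$ of children, and each $1\le x\le\min(2^i,s)$, we create a gate $[i,I,x]$ that says that at least $x$ children in $I$ are supported.
\begin{itemize}
\item Gate $[1,I,x]$ is the OR, over the $x$-element subsets of $I$, of the AND of the gates for those children.
\item For $i\ge2$, gate $[i,I,1]$ copies $[i-1,I,1]$.
\item For $i,x\ge2$, gate $[i,I,x]$ is the OR of $[i-1,I',\lceil x/2\rceil]\wedge[i-1,I'',\lfloor x/2\rfloor]$ over all splits of $I$ into a nonempty prefix $I'$ and a nonempty suffix $I''$.
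\end{itemize}
The gate for $c'$ is $[d_0,children(c'),s]$. Altogether we have an $(\ell d_0,2,k^2)$-circuit of size $k^{O(\ell)}$. Since $2^{d_0}\le2s$, Lemmas~\ref{lem:collapse} and~\ref{lem:compile} give the result.
\end{proof}

\subsection{Circuits for general gaps}

To replace $s$ by $\kappa$, we use Valiant's amplification method~\cite{V84}, in the spirit of the approximate majority circuits of~\cite{OW07,A09}. Write $\gamma=g/k$ and $\theta=e^{-\lambda}=(1-\epsilon)\gamma/8$. Let $d_0$ now be the least integer with $2^{d_0}\ge4\kappa\lambda$. Since $\kappa\le1/\gamma\le e^\lambda$, we have $d_0=O(\lambda)$.

\begin{lemma}
\label{lem:amplify}
For each descendant $c'$ at level $j$ there is a random formula $\Phi(c')$, which is a $(jd_0,2,e^{O(\lambda)})$-circuit, such that the following holds for each fixed $B$. The formula is true with probability at least $1-\theta$ if $c'\in supp_{r_2}(B)$, and with probability at most $\theta$ if $c'\notin supp_{r_1}(B)$.
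\end{lemma}

\begin{proof}
We use induction on $j$. For a leaf, take the leaf itself. Otherwise, let $\Phi_0$ be $\Phi(c'')$ for a uniformly random child $c''$ of $c'$. Let $\Phi_{i+1}$ be an OR of $M_i$ terms, each the AND of two copies of $\Phi_i$, where all $2M_i$ copies are independent. We will take $\Phi(c')=\Phi_{d_0}$.

We track a lower bound $x_i$ on the probability that $\Phi_i$ is true when $c'\in supp_{r_2}(B)$, and an upper bound $y_i$ when $c'\notin supp_{r_1}(B)$. Since $\theta\le\gamma/8$, we may take
\[ x_0=\frac sk-\frac\gamma8,\qquad y_0=\frac sk-\frac{7\gamma}8,\qquad x_{i+1}=1-(1-x_i^2)^{M_i},\qquad y_{i+1}=M_iy_i^2. \]
Let $\mu=1/(4\kappa)$. Then $x_0\ge7\gamma/8$, $y_0>0$, and $\ln(x_0/y_0)\ge(x_0-y_0)/x_0\ge3\mu$.

For $i\le d_0-2$, choose $M_i=\max(1,\lfloor\mu/x_i^2\rfloor)$. If $M_i=1$, then $x_{i+1}=M_ix_i^2$. Otherwise $M_ix_i^2\le\mu$, and inclusion--exclusion gives $x_{i+1}\ge(1-\mu/2)M_ix_i^2$. In both cases,
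\[ x_{i+1}\ge e^{-\mu}M_ix_i^2. \]
This has two consequences. First, since $M_ix_i^2\ge\mu/2$, we have $x_{i+1}\ge\mu/4\ge\gamma/16$. Second, $\ln(x_{i+1}/y_{i+1})\ge2\ln(x_i/y_i)-\mu$, so by induction $\ln(x_i/y_i)\ge(2^{i+1}+1)\mu$ for all $i\le d_0-1$.

For $i=d_0-1$, this gives $\ln(x_i/y_i)\ge\lambda$, that is, $y_i\le\theta x_i$. Choose $M_i=\lceil\lambda/x_i^2\rceil\le2\lambda/x_i^2$. Then $x_{d_0}\ge1-e^{-\lambda}=1-\theta$, and $y_{d_0}\le2\lambda\theta^2\le\theta$. Every $M_i$ is at most $512\lambda/\gamma^2=e^{O(\lambda)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, Part 3]
Take $Q=\lceil12k^\ell/(1-\epsilon)\rceil$ independent copies of $\Phi(c)$. Fix a set $B$ for which firing or non-firing is required. The expected number of copies that give the wrong answer is at most $(1-\epsilon)Q/4$. By the Chernoff bound, this number reaches $(1-\epsilon)Q/2$ with probability at most $\exp(-k^\ell)$. There are only $2^{k^\ell}$ sets $B$. So we can fix the copies so that, for every such $B$, fewer than $(1-\epsilon)Q/2$ of them are wrong.

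The copies form an $(\ell d_0,2,e^{O(\lambda)})$-circuit with $\ln S=O(\ell\lambda^2+\ell\ln k)$. Apply Lemmas~\ref{lem:collapse} and~\ref{lem:compile}. Since $2^{d_0}<8\kappa\lambda$, the resulting network has the stated size.

Add one more layer, consisting of the $m$ neurons of $reps(c)$. Each is enabled exactly if at least $(1-\epsilon)Qm/2$ neurons fire in the populations of the $Q$ top gates. If $c\notin supp_{r_1}(B)$, then fewer than $(1-\epsilon)Q/2$ top gates are true, so this never happens. If $c\in supp_{r_2}(B)$, then at least $Q/2$ are true, so it happens with probability at least $1-\delta$. To also ensure that $(1-\epsilon)m$ neurons of $reps(c)$ survive, we use $\delta/2$ in Lemma~\ref{lem:compile} and take $m$ to be at least a suitable constant.
\end{proof}

\section{Recognition in Mixed-Sign Feed-Forward Networks}
\label{sec:mixed}

False firing arises when some populations have more survivors than others. With mixed signs, a neuron can compare two populations directly, so the network can check that the survivors are spread evenly. However, an alarm neuron might fail, so the output must wait for positive evidence. Collecting one confirmation from each population would again require a wide conjunction. Instead, we check random linear combinations of the survivor counts, so that a single bad count upsets almost all of the checks.

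The ingredients are two-rail coding, as in self-checking hardware~\cite{CS68}, and Freivalds' random linear tests~\cite{F77}. The construction works for any threshold circuit that computes a monotone function.

\subsection{Parameters}

Fix a circuit with nonempty tiers $G_0,\ldots,G_d$, where $d\ge1$, and with $S$ gates in total. Tier $G_0$ consists of the variables. A gate $v\in G_j$, $j\ge1$, is true exactly if $\sum_{u\in G_{j-1}}w_{uv}y_u\ge\theta_v$, where $y_u\in\{0,1\}$ is the value of $u$. Here $w_{uv}$ and $\theta_v$ are integers of any sign, and $\sum_u|w_{uv}|\le W$ for an integer $W\ge1$. We assume that a gate $o\in G_d$ computes a monotone function $f$. We set:
\begin{itemize}
\item $\alpha=p^8/2$, the fraction of checks that must report success.
\item $K=\lceil2/\alpha\rceil$, the range of the coefficients in a check.
\item $\zeta=1/(20WSK)$, a concentration parameter.
\item $m=\lceil C\,W^2S^2\ln(2S)\rceil$, where $C$ is a sufficiently large constant.
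\end{itemize}

A \emph{count vector} for tier $j$ consists of numbers $R$ and $X_u$, for $u\in G_j$, all in $\{0,\ldots,m\}$. It is \emph{balanced} if $2W|X_u-R|<R$ for every $u$. Note that this implies $R>0$. It \emph{passes} a vector $\sigma\in\{1,\ldots,K\}^{G_j}$ if
\[ 4W\Bigl|\sum_{u\in G_j}\sigma_u(X_u-R)\Bigr|<R. \]

\begin{lemma}
\label{lem:tests}
For each $j$ there are vectors $\sigma^{j,1},\ldots,\sigma^{j,m}$ such that every unbalanced count vector for tier $j$ passes fewer than $\alpha m$ of them.
\end{lemma}

\begin{proof}
Choose the vectors uniformly and independently, and fix an unbalanced count vector. If $R=0$, it passes none. Otherwise, some $u$ has $|X_u-R|\ge R/(2W)>0$. Passing confines the sum to an open interval of length $R/(2W)$. So once the other coordinates of $\sigma$ are fixed, at most one value of $\sigma_u$ leads to passing. Each vector is therefore passed with probability at most $1/K\le\alpha/2$.

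By the Chernoff bound, $\alpha m$ or more vectors are passed with probability at most $\exp(-\alpha m/6)$. There are at most $(m+1)^{S+1}$ count vectors. Since $m\ge CS^2$, we have $(m+1)^{S+1}\exp(-\alpha m/6)<1$ for large $C$.
\end{proof}

\subsection{The representation of the circuit}
\label{sec:rep-mixed}

Layer $0$ has $m$ input neurons for each variable. For $0\le j\le d$, layer $j+1$ contains two populations $P_v^+$ and $P_v^-$ for each $v\in G_j$, and a reference population $\mathit{ref}_j$. Each population has $m$ neurons with identical incoming weights and thresholds. Let $X_v^+$, $X_v^-$, and $R_j$ be the numbers of neurons that fire in these populations, and let $X_v=X_v^++X_v^-$. The numbers $R_j$ and $X_v$, for $v\in G_j$, form the count vector of tier $j$.

The following rules say exactly when each neuron is enabled. Each rule is a single linear threshold condition on the previous layer.
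\begin{itemize}
\item \emph{Variables.} For $v\in G_0$, $P_v^+$ is enabled if some neuron of $reps(v)$ fires, and $P_v^-$ is enabled if none does.
\item \emph{Gates.} For $v\in G_j$ with $j\ge1$, $P_v^+$ is enabled if the integer
\[ 2\sum_{u\in G_{j-1}}w_{uv}X_u^+-(2\theta_v-1)R_{j-1} \]
is at least $0$, and $P_v^-$ is enabled if it is at most $-1$.
\item \emph{Tests.} For $0\le j\le d-1$ and $1\le i\le m$, layer $j+2$ contains two neurons $test^\pm_{j,i}$. Each is enabled if, with the corresponding sign,
\[ R_j\pm4W\sum_{u\in G_j}\sigma^{j,i}_u(X_u-R_j)\ge1. \]
Thus both are enabled exactly if tier $j$ passes $\sigma^{j,i}$.
\item \emph{Audits.} For $0\le j\le d-2$ and $1\le i\le m$, layer $j+3$ contains a neuron $audit_{j,i}$. It is enabled if both neurons $test^\pm_{j,i}$ fire.
\item \emph{References.} For $j\le2$, $\mathit{ref}_j$ is always enabled. For $j\ge3$, it is enabled if at least $\alpha m$ of the neurons $audit_{j-3,i}$ fire.
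\item \emph{Output.} For $1\le i\le m$, layer $d+2$ contains a neuron $\mathit{final}_i$. It is enabled if all of the following neurons of layer $d+1$ fire: $test^+_{d-1,i}$, $test^-_{d-1,i}$, $audit_{d-2,i}$ (if $d\ge2$), neuron $i$ of $\mathit{ref}_d$, and neuron $i$ of $P_o^+$. Layer $d+3$ is the output population. It is enabled if at least $\alpha m$ of the neurons $\mathit{final}_i$ fire.
\end{itemize}

\subsection{The main theorem}

\begin{theorem}
\label{thm:mixed}
The network of Section~\ref{sec:rep-mixed} has $O(W^2S^3\ln(2S))$ neurons and safely computes $f$ in time $d+3$. The same network works at every failure rate $q'\in[0,q]$.
\end{theorem}

The number of neurons is $O(Sm)$. We prove the two guarantees in the next three subsections. First we give two consequences.

\begin{corollary}
For all $0<r_1\le r_2\le1$, a mixed-sign feed-forward network with $O(\ell k^{3\ell+2}\ln k)$ neurons $(r_1,r_2)$-recognizes $c$ in time $\ell+3$. For fixed $\ell$ and fixed $r_1=r_2$, as $k$ grows, a Dale network needs $\exp(k^{\Omega(1)})$ neurons to do so in any fixed time, and needs time $\Omega(\ln k/\ln\ln k)$ to do so with polynomially many neurons.
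\end{corollary}

\begin{proof}
The definition of $supp_{r_2}$ is a circuit with $d=\ell$, $W=k$, and $S\le2k^\ell$, and $supp_{r_2}(B)\subseteq supp_{r_1}(B)$. The second sentence follows from Theorem~\ref{thm:lower} with $\kappa=s$.
\end{proof}

For other functions, extra time does not rescue Dale networks. This follows by combining our results with known monotone circuit bounds, which Mikulincer and Reichman~\cite{MR22} used in a similar way for reliable networks with nonnegative weights.

\begin{corollary}
There are monotone functions $f_n$ of $n$-vertex graphs that mixed-sign networks safely compute with $N$ and $T$ polynomial in $n$, but for which every Dale network needs $NT\ge\exp(n^{\Omega(1)})$.
\end{corollary}

\begin{proof}
Tardos~\cite{T88} gave a monotone graph parameter that is computable in polynomial time and lies between the clique number and the chromatic number. Pudl\'ak~\cite{P97} proved that, for a suitable $x=x(n)$, any circuit of nondecreasing real gates of fan-in two that accepts all $x$-cliques and rejects all complete $(x-1)$-partite graphs has size $\exp(n^{\Omega(1)})$. Let $f_n$ say that the parameter is at least $x$.

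Theorem~\ref{thm:mixed}, applied to a layered Boolean circuit for $f_n$, gives the upper bound. Now consider a Dale network $\Net$ for $f_n$. Failures can only reduce firing in $\Net^+$. So by Lemma~\ref{lem:dale}, $f_n$ is the OR of the outputs at time $T$ of the failure-free execution of $\Net^+$. Unrolling that execution gives a circuit of $O(N^2T)$ nondecreasing real gates of fan-in two.
\end{proof}

\subsection{Survival lemma}

\begin{lemma}
\label{lem:survive}
Let the failure rate be $q'\le q$, and let $p'=1-q'$. With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item Each of the populations $reps(v)$, $P_v^\pm$, and $\mathit{ref}_j$ has between $(1-\zeta)p'm$ and $(1+\zeta)p'm$ survivors. The output population has at least $(1-\epsilon)m$ survivors.
\item For each $j\le d-2$, there are at least $\alpha m$ indices $i$ for which $audit_{j,i}$ and both $test^\pm_{j,i}$ survive.
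\item There are at least $\alpha m$ indices $i$ for which $\mathit{final}_i$, all of its incoming neighbors, and both $test^\pm_{d-2,i}$ (if $d\ge2$) survive.
\end{enumerate}
\end{lemma}

\begin{proof}
In each statement of Parts 2 and 3, an index involves at most eight neurons, and different indices involve different neurons. So the expected number of good indices is at least $p^8m=2\alpha m$. By the Chernoff bounds, each of the $O(S)$ statements in the lemma fails with probability at most $2\exp(-\Omega(\zeta^2m))$. A union bound suffices when $C$ is large.
\end{proof}

\subsection{Proof of guaranteed firing}

In every execution, exactly one of $P_v^+$ and $P_v^-$ is enabled. Let $y_v=1$ if it is $P_v^+$, and $y_v=0$ otherwise. Then $X_v^+=y_vX_v$. The next lemma holds for every $B$ and $F$.

\begin{lemma}
\label{lem:balanced}
If tiers $0,\ldots,d-1$ are balanced, then $y_o=f(B')$, where $B'=\{v\in G_0:y_v=1\}$.
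\end{lemma}

\begin{proof}
Let $v\in G_j$ with $j\ge1$, and write $R=R_{j-1}$. Since tier $j-1$ is balanced,
\[ \Bigl|\sum_uw_{uv}X_u^+-R\sum_uw_{uv}y_u\Bigr|\le W\max_u|X_u-R|<\frac R2. \]
The sum $\sum_uw_{uv}y_u$ is an integer. Hence $\sum_uw_{uv}X_u^+\ge(\theta_v-\frac12)R$ exactly if $\sum_uw_{uv}y_u\ge\theta_v$. So the values $y_v$ are the values of the gates on input $B'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}, firing]
Let $f(B)=1$, and assume the conclusions of Lemma~\ref{lem:survive}. Suppose that $\mathit{ref}_j$ is enabled, where $j\le d-1$. By Part 1, $R_j\ge p'm/2$ and $|X_u-R_j|\le2\zeta p'm$ for all $u\in G_j$. Since
\[ 4W\cdot SK\cdot2\zeta p'm=\tfrac25\,p'm<R_j, \]
tier $j$ is balanced and passes every $\sigma^{j,i}$. By Part 2, $\mathit{ref}_{j+3}$ is then enabled, if it exists.

By induction, all reference populations and all test neurons are enabled, and tiers $0,\ldots,d-1$ are balanced. Each input population has a survivor, so $B'=B$. By Lemma~\ref{lem:balanced}, $P_o^+$ is enabled. By Part 3, at least $\alpha m$ of the neurons $\mathit{final}_i$ fire. So all surviving output neurons fire, and there are at least $(1-\epsilon)m$ of them.
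\end{proof}

\subsection{Proof of guaranteed non-firing}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}, non-firing]
Let $B$ and $F$ be arbitrary, and suppose that an output neuron fires. Then at least $\alpha m$ of the neurons $\mathit{final}_i$ fire. This implies that $R_d>0$. It also implies that tiers $d-1$ and $d-2$ (if $d\ge2$) each pass at least $\alpha m$ of their vectors, so they are balanced by Lemma~\ref{lem:tests}.

We continue by downward induction. Let $j\le d-3$, and assume that tiers $j+1,\ldots,d-1$ are balanced. Then $R_{j+3}>0$, so at least $\alpha m$ of the neurons $audit_{j,i}$ fire. By Lemma~\ref{lem:tests}, tier $j$ is balanced.

Some neuron of $P_o^+$ fires, so Lemma~\ref{lem:balanced} gives $f(B')=1$. Since $B'\subseteq B$ and $f$ is monotone, $f(B)=1$.
\end{proof}

\section{Recognition in Mixed-Sign Networks with Lateral Edges}
\label{sec:lateral}

If we allow edges within a population, there is a smaller solution. Each population uses lateral inhibition to select one of its survivors. This is a simple form of Winner-Take-All (see, for example,~\cite{LMP17}), in which the competing neurons inhibit one another directly. It relies on the assumption that all failures occur at the start.

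\subsection{The representation of the concept}

Let $m=\lceil C\ell\ln k\rceil$ for a large constant $C$. Each descendant $c'$ at level $j$ has a population $P(c')$ of $m$ numbered neurons in layer $j+1$, all initially firing. A leaf $c'$ is \emph{driven} at time $t$ if some neuron of $reps(c')$ fires then. A non-leaf is driven if at least $s$ neurons fire in the populations of its children. A neuron of $P(c')$ is enabled at time $t+1$ exactly if, at time $t$, $c'$ is driven and no lower-numbered neuron of $P(c')$ fires. This uses forward weights $1$ and lateral weights $-km$.

All other non-input neurons are initially silent. For $1\le j\le\ell+1$, layer $j$ contains a population $clock_j$ of $m$ neurons. The first is always enabled, and each later one is enabled when some neuron of the previous one fires. Layer $\ell+2$ has an AND neuron for each pair in $P(c)\times clock_{\ell+1}$. Each of the $m$ neurons of $reps(c)$, in layer $\ell+3$, computes the OR of layer $\ell+2$.

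\subsection{The main theorem}

\begin{theorem}
For all $0<r_1\le r_2\le1$, this network has $O(k^\ell\ell\ln k)$ neurons and $(r_1,r_2)$-recognizes $c$ in time $\ell+3$.
\end{theorem}

\begin{proof}
The size is $O(k^\ell m+m^2)=O(k^\ell\ell\ln k)$. Call the lowest-numbered survivor in $P(c')$ its \emph{leader}. A leader is never inhibited.

\emph{Firing.} With probability at least $1-\delta$, every population has a survivor, $reps(c)$ has $(1-\epsilon)m$ survivors, and some surviving AND neuron pairs the leader of $P(c)$ with a surviving clock neuron. In that case, induction on the level shows that the leader of every $r_2$-supported concept fires at all times. The survivors of $clock_{\ell+1}$ fire at time $\ell+1$. So if $c$ is $r_2$-supported, the survivors of $reps(c)$ fire at time $\ell+3$.

\emph{Non-firing.} Fix $B$ and $F$. We claim that a neuron of $P(c')$ that fires at a time $t\ge1$ is the leader, and also fired at time $t-1$. This holds for $t=1$, since leaders fire at time $0$. Assume the claim for $t$, and suppose that a neuron of $P(c')$ fires at time $t+1$. Then $c'$ is driven at time $t$. By the claim for $t$, or because the input is constant, $c'$ is also driven at time $t-1$. So the leader fires at time $t$ and inhibits the others. This proves the claim.

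Thus, from time $1$ on, each population $P(c')$ has at most one firing neuron. By induction on $j$, if $c'$ has level $j$ and a neuron of $P(c')$ fires at a time $t\ge j+1$, then $c'\in supp_{r_2}(B)$. Since $clock_{\ell+1}$ is silent before time $\ell+1$, a neuron of $reps(c)$ can fire only if $c\in supp_{r_2}(B)\subseteq supp_{r_1}(B)$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

\paragraph{Summary:}
The gap between $r_1$ and $r_2$ in~\cite{L24a} can be removed, but under Dale's law this is expensive. The total resolution required is $\kappa^\ell$, and each \emph{pair} of steps can contribute only a factor of order $\ln N$. Lateral edges, feedback, and inhibitory neurons do not change this. Neurons with outgoing weights of both signs remove the gap with three extra steps and polynomially many neurons.

\paragraph{Discussion:}
Our upper and lower bounds on $\ln N$ agree up to a constant factor for exact recognition with fixed $r_2$, when $h=\lfloor T/2\rfloor$ divides $\ell$. For other $h$ they differ by a factor $O(2^{\ell/h}\ln k)$. For $g>1$, the upper bound loses powers of $\lambda$, and it has the matching exponent only for odd $T$. The results are asymptotic in the resolution. They say little about small examples such as $k=4$ and $q=1/32$, where $\kappa<1/q$ and the networks of~\cite{L24a} already suffice.

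\paragraph{Future work:}
It would be good to close the remaining logarithmic gaps. Also, the firing guarantee in Section~\ref{sec:mixed} needs all neurons to fail at the same rate, although the rate need not be known. We do not know whether mixed-sign feed-forward networks keep their advantage when each neuron has its own unknown rate. Finally, we have not considered how any of these representations could be learned.

\appendix

\section{Chernoff bounds}
\label{app:chernoff}

Let $X$ be a sum of independent $\{0,1\}$-valued random variables, and let $\zeta\in[0,1]$. We use the standard bounds
\[ \Pr[X\le(1-\zeta)\mu]\le\exp(-\mu\zeta^2/2)\quad\text{if }0\le\mu\le\Ex[X], \]
\[ \Pr[X\ge(1+\zeta)\mu]\le\exp(-\mu\zeta^2/3)\quad\text{if }\mu\ge\Ex[X]. \]

\end{document}
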